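# Window Causal Graph Discovery with Time Lags Longer than the Observed Record

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether time lags that exceed the length of the observed series can be identified. We consider many independent short records of a linear process in which every sub-series has memory, and we assume no bound on the lags. Conditional independence (CI) relations cannot measure such lags. The covariances of three consecutive time points generically identify all of them when the summary graph is acyclic and each pair of sub-series has at most one lag. Two time points are too few, and with two lags per pair no record length suffices. Non-Gaussian noise removes this barrier: two time points generically identify every window causal graph with memory, including graphs with multiple lags, feedback and contemporaneous links. Under further standard restrictions and a generic non-collinearity condition, one time point is enough.

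## 1 Introduction

A window causal graph records which sub-series cause which others, and after what delays. Methods for discovering it, such as PCMCI [Runge *et al.*, 2019] and CDiT [Xia *et al.*, 2025], take a maximum time lag $\tau$ as input and compare observations up to $\tau$ steps apart. Panel studies and biological experiments, however, often provide many records with only a few time points each.

Xia *et al.* [2025] exclude lags beyond the record by their assumption A6, on the ground that such lags cannot be tested. Indeed, the cause and its effect never appear in the same record. But if the cause has memory, a trek through the unobserved past joins the effect to *later* values of the cause. CDiT works to block treks of this kind. We ask whether they can be used to measure the lag.

Our **theoretical contributions** are 1) identifiability theorems in which the record length $T$ is independent of both the lags and the number of sub-series, 2) an algorithm that assembles the graph from the population information in two time points, and 3) matching impossibility results. Table 1 summarizes them.

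| Information | Graphs (all with memory) | Least sufficient $T$ |
|---|---|---|
| CI relations | already one cross edge | none |
| Covariances | acyclic summary graph, one lag per pair | 3 (Theorem 1) |
| Covariances | acyclic summary graph, two lags per pair | none |
| Non-Gaussian law, under H5 | any cross lags, feedback | 1 (Theorem 2) |
| Non-Gaussian law | also any self-lags and contemporaneous links | 2 (Theorem 3) |

Table 1: Record length needed for generic identification when the lags are unbounded. The lower bounds are in Sec. 6.

## 2 Preliminaries

**Definition 1.** *(Model).* A model is the stationary solution of
$$X_t=\sum_{v\ge0}A_vX_{t-v}+\epsilon_t,\qquad X_t\in\mathbb R^d,$$
where finitely many $A_v$ are non-zero and the graph of $A_0$ is acyclic. We require $M(z)=I-\sum_vA_vz^v$ to be invertible for $|z|\le1$. The noises $\epsilon^r_t$ are independent and centered, with laws not depending on $t$ and variances $\sigma_r^2\in(0,\infty)$.

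**Definition 2.** *(Window and summary causal graphs).* The window causal graph has the edge $X^p_{t-v}\to X^q_t$, with *time lag* $v$, when $A_v[q,p]\ne0$. It is a *cross edge* if $p\ne q$. The summary graph has $p\to q$ when there is a cross edge from $X^p$ to $X^q$.

**Definition 3.** *(Record).* A record of length $T$ is $(X_1,\dots,X_T)$. Its law is the information available from unlimited independent replicates.

Write $\Psi(z)=M(z)^{-1}=\sum_j\Psi_jz^j$, and let $\psi^r_j$ be column $r$ of $\Psi_j$. These *response vectors* decay exponentially, and
$$X_t=\sum_{r}\sum_{j\ge0}\psi^r_j\,\epsilon^r_{t-j}.\tag{1}$$

**The challenge of long time lags.** When $T\le\tau$, we cannot regress a variable on its parents. The unobserved past acts as infinitely many latent confounders, and the true graph must be separated from infinitely many competitors.

## 3 Related Works

Constraint-based methods [Runge *et al.*, 2019; Mastakouri *et al.*, 2021; Xia *et al.*, 2025] and VarLiNGAM [Hyvärinen *et al.*, 2010] find a lag from observations separated by that lag. Non-Gaussian deconvolution [Lii and Rosenblatt, 1982] uses the law of the whole process.

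Gong *et al.* [2015] and Tank *et al.* [2019] identify first-order models from subsampled data. They treat unobserved noises as sources in an overcomplete mixture and apply the uniqueness theorem of Kagan *et al.* [1973]. We borrow this viewpoint. Their mixtures are finite, whereas (1) is not.

The closest works use one time point of a first-order model. Young *et al.* [2019] treat Gaussian noise with known covariance. Recke *et al.* [2026] treat non-Gaussian noise on a known graph with self-loops. They prove generic identifiability of the coefficients for acyclic graphs, and local identifiability when cycles are allowed. They need cumulants only up to order four, while Theorems 2 and 3 use high orders. In both works every lag is known to equal one. Here the graph, the number of lags and their lengths are all unknown.

## 4 Method

**Terminology notation:**

T1. $a_r=A_1[r,r]$ is the **memory coefficient** of $X^r$, and $b$ is the vector of coefficients of the cross edges.

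T2. $w_r$ is the smallest lag of a cross edge leaving $X^r$. If there is none, $w_r=\infty$ and $r$ is a **sink**.

T3. The vector $\psi^r_j$ is **early** if $j<w_r$ and **late** otherwise.

T4. A **competitor** is a second model on the same $d$ sub-series, with its own lags and noise laws. Its quantities carry primes.

**General assumptions** (each theorem names those it uses):

H1. **Memory:** every $a_r\neq0$.

H2. **Simple memory:** $0<a_r<1$, there are no self-edges of lag above one, and $A_0=0$.

H3. **Single lags:** the summary graph is acyclic, and each ordered pair has at most one time lag.

H4. **Non-Gaussianity:** every noise is non-Gaussian and has all moments.

H5. **No accidental collinearity:** every $\Psi_j[r,r]\ne0$, and no late vector is parallel to another response vector.

The graph restrictions in H2 are assumptions A7 and A8 of Xia *et al.* [2025]. H5 plays the role of faithfulness, and Theorem 2 shows that it holds generically. "Almost every" refers to Lebesgue measure on the admissible parameters. We use repeatedly that almost every real vector has algebraically independent coordinates over any fixed countable field.

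### 4.1 Single time lags from three time points

**Theorem 1.** *Fix a window causal graph, and assume H2 and H3. For almost every choice of coefficients and noise variances, every competitor that satisfies H2 and H3 and has the same covariance matrix of $(X_1,X_2,X_3)$ has the same graph and coefficients.*

*Proof.* Take all parameters algebraically independent. Let $F=\mathbb Q(a_1,\dots,a_d,\sigma_1^2,\dots,\sigma_d^2)$, and regard $F[b]$ as a polynomial ring. We write $O(b^k)$ for an element of $F[[b]]$ with no terms of degree below $k$.

Put $\gamma_{pr}(h)=\operatorname{Cov}(X^p_{t+h},X^r_t)$ and $\nu_p=\sigma_p^2/(1-a_p^2)$. By H3, $\det M(z)=\prod_r(1-a_rz)$. So for large $j$ the entries of $\Psi_j$ are fixed $F[b]$-linear combinations of the $a_r^j$. Hence $\gamma_{pr}(h)\in F[b]$, and
$$\gamma_{pr}(h)=\mathbf 1_{p=r}\,\nu_pa_p^{|h|}+O(b).\tag{2}$$
Suppose $p,r$ lie in a set $P$ closed under taking parents. The Yule–Walker equations then give
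$$\prod_{u\in P}(1-a_uz)\sum_{j\ge0}\gamma_{pr}(h+j)z^j\in F[b,z].\tag{3}$$

We induct along a topological order of the *competitor's* summary graph. Let $P$ be the set of sub-series preceding $q$. Assume that $P$ is closed under true parents, and that its equations and noise variances agree in the two models. Covariances within $P$ then agree at all lags.

Write the competitor's equation for $q$ as
$$U_t:=X^q_t-\alpha X^q_{t-1}=\sum_{p\in P}\beta_pX^p_{t-m_p}+\epsilon'^{\,q}_t,$$
with an arbitrary $m_p\geq1$ when $\beta_p=0$. Put $g(h)=\sum_{p,r}\beta_p\beta_r\gamma_{pr}(h-m_p+m_r)$. The covariances of $U_t$ with $X^r_t$ for $r\in P$, with $U_{t-1}$, and with $X^q_{t-1}$ give
$$\gamma_{qr}(0)-\alpha\gamma_{qr}(-1)=\sum_p\beta_p\gamma_{pr}(-m_p),\tag{4}$$
$$(1+\alpha^2)\gamma_{qq}(1)-\alpha\big(\gamma_{qq}(0)+\gamma_{qq}(2)\big)=g(1),\tag{5}$$
$$\gamma_{qq}(1)-\alpha\gamma_{qq}(0)=\sum_{j\ge0}\alpha^jg(j+1).\tag{6}$$
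The left sides involve only three time points, so all the covariances here are the true ones. The same equations hold for the true memory $a_q$, coefficients $b_p$ and lags $L_p$ of $q$, with sums over its true parents. We set $b_p=0$ for non-parents and $\beta_p=0$ for $p\notin P$.

*Step 1: $\alpha=a_q+O(b)$.* By (2), the linear system (4) for $\beta$ is invertible at $b=0$. Thus $\beta=y+\alpha y'$, where $y,y'$ are rational in $b$ and are $O(b)$. Substitution turns (5) into a quadratic equation for $\alpha$, which at $b=0$ reduces to
$$\nu_qa_q(\alpha-a_q)(\alpha-1/a_q)=0.$$
By Hensel's lemma, the quadratic has two roots in $F[[b]]$, with constant terms $a_q$ and $1/a_q$. We may therefore embed the field $F(b,\alpha)$, over $F(b)$, in the fraction field of $F[[b]]$, sending $\alpha$ to one of these roots. Then $\beta=O(b)$.

By (3), equation (6) is a rational identity whose denominators $1-a_u\alpha$, $u\in P$, are units in $F[[b]]$. Its right side is therefore $O(b^2)$. Its constant term gives $\alpha=a_q+O(b)$.

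*Step 2: the lags agree.* Comparing the two versions of (4) gives
$$\beta_p=a_p^{L_p-m_p}b_p+O(b^2)\qquad(p\in P),\tag{7}$$
where $L_p:=m_p$ for non-parents. Put $\delta=\alpha-a_q$ and $D_p=\nu_pa_p(\beta_p^2-b_p^2)$. Subtracting the two versions of (6) shows that $\delta=O(b^2)$, and then that
$$-\nu_q\delta=\sum_p\frac{D_p}{1-a_pa_q}+O(b^3).$$
Subtracting the two versions of (5) gives $-\nu_q(1-a_q^2)\delta=\sum_pD_p+O(b^3)$. Eliminating $\delta$, we obtain
$$\sum_{p\ne q}\frac{a_q(a_q-a_p)}{1-a_pa_q}\,D_p=O(b^3).$$
For each true parent $p$, the coefficient of $b_p^2$ on the left must vanish. This is impossible if $p\notin P$. If $p\in P$, it forces $a_p^{2(L_p-m_p)}=1$ by (7), so $m_p=L_p$.

*Step 3: the parameters agree.* The true parameters now solve the competitor's system (4)–(5), so $a_q$ is a root of the quadratic in Step 1. Only one root has constant term $a_q$. Hence $\alpha=a_q$, and (4) gives $\beta_p=b_p$. Finally, $\operatorname{Var}U_t-g(0)$ is the noise variance in both models. This completes the induction. □

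### 4.2 What a non-Gaussian record reveals

Covariances cannot handle multiple time lags (Sec. 6), so we turn to higher cumulants. A *line* will mean a one-dimensional subspace. Zero vectors are ignored.

**Lemma 1.** *Let $(u^i_j)_{j\ge0}$, $1\le i\le k$, be absolutely summable sequences in a Euclidean space. For a line $\ell$, put $S_n[\ell,i]=\sum_{j:\,u^i_j\in\ell}|u^i_j|^n$. There is $n_0$ such that, for all even $n\ge n_0$ and all $c\in\mathbb R^k$,*
$$\sum_ic_i\sum_j(u^i_j)^{\otimes n}=0\quad\Longrightarrow\quad S_nc=0.$$

*Proof.* As a function of $n$, each minor of $S_n$ has the form $\sum_h\pm\lambda_h^n$ with $\lambda_h>0$ and $\sum_h\lambda_h<\infty$. After collecting equal terms, it is either identically zero or asymptotic to $m\lambda^n$ with $m\ne0$.

Choose a largest minor that is not identically zero, with rows $J$ and columns $I$. (If there is none, the claim is trivial.) For large $n$, the columns in $I$ span the column space of $S_n$. The entries grow at most exponentially, so Cramer's rule gives $\|S_n[J,I]^{-1}\|_\infty\le B^n$ for a constant $B$.

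Let $e_\ell$ be a unit vector on $\ell$. For even $n$, the tensor in the statement equals $\sum_\ell(S_nc)_\ell\,e_\ell^{\otimes n}$. It depends on $c$ only through $S_nc$, so we may assume that $c$ is supported on $I$.

Let $\eta=1/(2B)$. Let $\mathcal F$ be the finite set consisting of $J$ and all lines that contain some $u^i_j$ longer than $\eta$. For $\ell\in J$, choose a product $Q_\ell$ of linear forms that equals $1$ at $e_\ell$ and vanishes on the other lines of $\mathcal F$. Pair the tensor identity with the degree-$n$ form
$$Q_\ell(u)\langle e_\ell,u\rangle^{n-\deg Q_\ell}.$$
This form equals $|u|^n$ on $\ell$ and vanishes on the other lines of $\mathcal F$. At each remaining $u^i_j$, its absolute value is at most $C\eta^{n-1}|u^i_j|$. Therefore $|(S_nc)_\ell|\le C'\eta^n\|c\|_\infty$ for $\ell\in J$, with $C'$ independent of $n$ and $c$. It follows that $\|c\|_\infty\le C'2^{-n}\|c\|_\infty$, so $c=0$ for large $n$. □

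By (1), a record has the form $\sum_{r,j}u^r_j\epsilon^r_{T-j}$. Call a line *occupied* if it contains some $u^r_j$. With $\kappa^r_n$ the $n$-th cumulant of $\epsilon^r_t$, define its *weights* by
$$W_n(\ell)=\sum_r\kappa_n^r\sum_{j:\,u^r_j\in\ell}|u^r_j|^n.$$

**Lemma 2.** *A non-Gaussian variable with all moments has infinitely many non-zero even cumulants. If two models satisfying H4 have the same record law, then they occupy the same lines, and their weights agree for all sufficiently large even $n$.*

*Proof.* We use two classical theorems [Lukacs, 1970], counting constants as Gaussian. Cramér's theorem says that independent summands of a Gaussian variable are Gaussian. Marcinkiewicz's theorem says that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian.

Suppose $Y$ has only finitely many non-zero even cumulants, and let $\tilde Y$ be an independent copy. Then $Y-\tilde Y$ has finitely many non-zero cumulants, so its moment series converges everywhere to the exponential of a polynomial. The two theorems show that $Y$ is Gaussian.

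The $n$-th cumulant tensor of the record is $\sum_r\kappa^r_n\sum_j(u^r_j)^{\otimes n}$. Applying Lemma 1 to the $2d$ sequences of the two models gives equality of the weights. Finally, $W_n(\ell)$ is the $n$-th cumulant of $\sum_{u^r_j\in\ell}|u^r_j|\epsilon^r_{T-j}$. If $\ell$ is occupied, this variable is non-Gaussian by Cramér's theorem. Its weights are then non-zero for infinitely many even $n$, so the other model also occupies $\ell$. □

We also use that a summable multiset of positive numbers is determined by infinitely many of its power sums. Its largest element is the limit of their $n$-th roots; remove it and repeat.

### 4.3 Multiple time lags from one time point

Lemma 2 describes the response vectors without saying which sub-series or which delay each belongs to. H2 supplies these labels. Since there are no long self-edges, the $r$-th coordinate of $\psi^r_j$ is determined by earlier responses, and it acts as a time stamp.

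**Theorem 2.** *Fix a window causal graph, memory coefficients and noise laws satisfying H2 and H4. For almost every $b$, the model satisfies H5, and every competitor that satisfies H2, H4 and H5 and has the same law of $X_1$ has the same graph. The coefficients also agree, except possibly the memory coefficients of sub-series that meet no cross edge.*

*Proof.* Under H2, the early vectors are $\psi^r_j=a_r^je_r$, where $e_r$ is the $r$-th coordinate vector.

*Step 0: H5 is generic.* Response vectors are polynomial in $b$, so it suffices to check each condition at one point. At $b=0$ we have $\psi^r_j=a_r^je_r$ for all $j$. This handles the diagonal entries, and pairs of vectors with different $r$.

For pairs with the same $r$, give coefficient $1$ to one edge $r\to q$ of lag $w_r$, and $0$ to all other cross edges. The ratio $\Psi_j[q,r]/\Psi_j[r,r]$ is zero for $j<w_r$. Afterwards it equals $a_r^{-w_r}\sum_{h=0}^{j-w_r}(a_q/a_r)^h$, which is positive and strictly increasing.

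*Step 1: matching the vectors.* By H5, in either model the axis of $e_s$ carries exactly the early vectors of $s$, and every other occupied line carries one late vector. Lemma 2 therefore gives a bijection between the late vectors of the two models. For a matched pair and all large even $n$,
$$\psi'^{\,s}_j=c\,\psi^r_i,\qquad |c|^n\kappa'^{\,s}_n=\kappa^r_n.$$
The weight of the axis of $e_s$ gives $\kappa'^{\,s}_n\sum_{h<w'_s}(a'_s)^{hn}=\kappa^s_n\sum_{h<w_s}a_s^{hn}$. So, along the large even $n$ with $\kappa^r_n\neq0$,
$$H_n^{rs}:=\frac{\kappa^s_n}{\kappa^r_n}\sum_{0\le h<w_s}a_s^{hn}=|c|^{-n}\sum_{0\le h<w'_s}(a'_s)^{hn}.\tag{8}$$
Thus $1/|c|$ equals $\xi_{rs}:=\lim(H^{rs}_n)^{1/n}$. If $w'_s\ge2$, then $a'_s$ equals $\zeta_{rs}:=\lim(\xi_{rs}^{-n}H_n^{rs}-1)^{1/n}$.

These limits depend neither on $b$ nor on the competitor. Let $K$ be the field generated by the $a_r$ and by those $\xi_{rs},\zeta_{rs}$ that exist as real numbers. Take $b$ algebraically independent over $K$, and regard $K[b]$ as a polynomial ring.

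Let $N$ be the competitor's set of non-sinks. We have shown that $\psi'^{\,s}_j$ has entries in $K[b]$ for every $s\in N$ and every $j$. The recursion $\Psi'_j=\sum_{v=1}^jA'_v\Psi'_{j-v}$ restricts to the $N\times N$ blocks, so those blocks of the $A'_v$ also have entries in $K[b]$. As $A'_j[s,s]=0$ for $j\ge2$, the time stamp is
$$\Psi'_j[s,s]=\sum_{v=1}^{j-1}\sum_{q\in N}A'_v[s,q]\,\Psi'_{j-v}[q,s]\qquad(s\in N,\ j\ge2).\tag{9}$$

*Step 2: the sub-series labels agree.* Grade $K[b]$ by $\mathbb Z^d$, giving the coefficient of an edge $p\to q$ degree $e_q-e_p$. As a sum over paths, $\Psi_i[q,r]$ is homogeneous of degree $e_q-e_r$.

For $s\in N$, put $f(s,j)=r$ if $\psi'^{\,s}_j$ is late and matched to a vector of $r$. Put $f(s,j)=s$ if it is early. Then $\Psi'_j[q,s]$ is homogeneous of degree $e_q-e_{f(s,j)}$. We claim that $f(s,j)=s$ always.

First let $j=1$, and put $\Delta_q=e_q-e_{f(q,1)}$. Suppose $\Delta_s\ne0$. In (9) with $j=2$, the term indexed by $q$ has degree $\Delta_s+\Delta_q$. The only term of degree $2\Delta_s$ is the one with $q=s$, and it equals $(a'_s)^2\neq0$. But the left side has degree $e_s-e_{f(s,2)}\ne2\Delta_s$, a contradiction.

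Now let $j\ge2$, and assume the claim for all smaller indices and all $s\in N$. By the recursion, $A'_v[s,q]$ has degree $e_s-e_q$ for $v<j$ and $s,q\in N$. So the right side of (9) has degree zero. The left side is non-zero by H5, and therefore $f(s,j)=s$.

Because the matching is a bijection, $N$ is also the true set of non-sinks.

*Step 3: the time labels agree.* Fix $s\in N$, and use (8) with $r=s$. Both sums tend to $1$, so $|c|=1$. Equality of the power sums then shows that $w'_s=w_s$ and that the early vectors agree. Hence
$$\psi'^{\,s}_j=\pm\psi^s_{\pi(j)}$$
for a permutation $\pi$ of the non-negative integers.

Evaluate these polynomial identities at $b=0$. The off-diagonal entries in (9) vanish there, since their degrees are non-zero. So $\Psi'_j[s,s]$ becomes $x^j$, where $x$ is the constant term of $a'_s$. Thus $|x|^j=a_s^{\pi(j)}$, which gives $\pi(j)=j\pi(1)$. As $\pi$ is onto, it is the identity.

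Now $a'_s=\pm a_s$, and positivity gives $x=a'_s=a_s$. The same evaluation shows that all signs are positive. So the columns of $\Psi'$ and $\Psi$ indexed by $N$ agree.

*Step 4: the coefficients agree.* Inverting the $N\times N$ block gives $M'_{NN}=M_{NN}$. For a sink $q$, the identity $M\Psi=I$ gives
$$\frac{M_{qN}(z)}{1-a_qz}=-\Psi_{qN}(z)\Psi_{NN}(z)^{-1}=\frac{M'_{qN}(z)}{1-a'_qz}.$$
If $M_{qN}=0$, then $q$ meets no cross edge in either model. Otherwise $M_{qN}(1/a_q)\ne0$ by algebraic independence. The pole at $1/a_q$ then forces $a'_q=a_q$, and so $M'_{qN}=M_{qN}$. □

## 5 Algorithm

A second time point lets us weaken H2 to H1 and drop every extra condition on the competitor except H4. With $\psi^r_{-1}=0$,
$$(X_1,X_2)=\sum_r\sum_{j\ge0}R^r_j\,\epsilon^r_{2-j},\qquad R^r_j=(\psi^r_{j-1},\psi^r_j).$$
We call $R^r_j$ a *read*. Consecutive reads overlap, so they can be chained together as in DNA sequencing [Pevzner, 1989]. Alg. 1 does this, and then orders the columns as in LiNGAM [Shimizu *et al.*, 2006].

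**Algorithm 1** Assembly from two time points

**Input:** The occupied lines of $(X_1,X_2)$, and their weights for all large even $n$.
**Output:** $A_0,A_1,A_2,\dots$

1. For each occupied line $\ell$ spanned by a vector $(0,u)$, start a sequence with $\phi_0=u$, and put $k_n=W_n(\ell)/|u|^n$.
2. Given $\phi_j$, consider each occupied line spanned by a vector $(\phi_j,y)$. Write its ratios $W_n/k_n$, for $k_n\neq0$, as the power sums of a multiset. Set $\phi_{j+1}=y$ if this multiset contains $|(\phi_j,y)|$.
3. Use the sequences as the columns of $\Phi(z)=\sum_j\Phi_jz^j$. Permute and rescale the columns so that $\Phi_0^{-1}$ has unit diagonal.
4. Output the successive coefficients of $I-\Phi(z)^{-1}$.

**Theorem 3.** *Fix any window causal graph satisfying H1. For almost every choice of coefficients, and all noise laws satisfying H4, Alg. 1 outputs the true coefficients. Every competitor that satisfies H4 and has the same law of $(X_1,X_2)$ has these same coefficients.*

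*Proof.* Generically the following hold:

- (i) $\psi^r_j\ne0$, and $\psi^r_i\ne\pm\psi^r_j$ for $i\ne j$.
- (ii) $\psi^r_i$ and $\psi^s_j$ are not parallel for $r\ne s$.

Indeed, the responses are polynomial in the coefficients because $A_0$ is nilpotent. Both conditions hold when $A_1=I/2$ and all other coefficients vanish.

So exactly $d$ occupied lines have zero first half, and each carries a single read $R_0^r$. No occupied line has zero second half. Each occupied line carries reads of only one sub-series.

*Correctness.* A sequence starts at $u=c\psi^r_0$, with $k_n=c^{-n}\kappa^r_n$. Suppose $\phi_j=c\psi^r_j$. By (ii), a line considered in step 2 carries only reads of $r$. Its multiset consists of the lengths $|cR^r_i|$ of those reads. So $y$ is accepted exactly when $(\phi_j,y)=\pm cR^r_i$ for some $i$. By (i), this means $y=c\psi^r_{j+1}$.

Thus $\Phi$ equals $\Psi$ up to the order and scale of its columns. Since $A_0$ is acyclic, only the identity permutation of the rows of $I-A_0$ leaves a diagonal without zeros. Step 3 therefore gives $\Phi=\Psi$.

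*Uniqueness.* By Lemma 2, the competitor has the same lines and weights. Its response sequences start at non-zero vectors and never reach zero, since a first zero would occupy a line with zero second half. Its reads with zero first half are therefore the $d$ vectors $(0,\psi'^{\,s}_0)$, one on each starting line. This defines a bijection $s\mapsto r$, with $\psi'^{\,s}_0=c\psi^r_0$ and $\kappa'^{\,s}_n=c^{-n}\kappa_n^r=k_n$ for large even $n$.

By (ii) and induction along the overlaps, every read of $s$ is parallel to a true read of $r$. Because $s\mapsto r$ is a bijection, the lines of $r$ carry no other reads of the competitor. On those lines, the ratios $W_n/k_n$ are thus the power sums of the lengths of the reads of $s$. Hence the sequence $(\psi'^{\,s}_j)_j$ passes every test in step 2, and it equals $(c\psi^r_j)_j$. Finally, $I-A'_0$ has unit diagonal, so $\Psi'=\Psi$. □

**Discussion.** Alg. 1 has no parameter $\tau$, but it is a population procedure. Lemma 2 shows that its input is determined by the law of the record. We give neither an estimator of that input nor an explicit bound on the cumulant order needed.

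## 6 Performance Limits

All the limits except one already appear for two sub-series:
$$X^1_t=a_1X^1_{t-1}+\epsilon^1_t,\qquad X^2_t=a_2X^2_{t-1}+b_0X^1_{t-L}+b_1X^1_{t-L-1}+\epsilon^2_t.$$
Unless stated otherwise, $a_1,a_2\in(0,1)$. Call two values of $L$ *confusable* if some diffeomorphism between non-empty open sets of their parameters preserves the covariance matrix of the record. With Gaussian noise, the two graphs then cannot be separated even after discarding null sets.

**Proposition 1.** *Fix $T$, and consider lags $L\ge T$.*

1. *The d-separations among the variables of the record do not depend on $L$.*
2. *With one lag ($b_1=0$) and $T=2$, any two values of $L$ are confusable.*
3. *With two lags, any two values of $L$ are confusable, for every $T$.*
4. *If $a_1=0$, the law of the record does not depend on $L$, whatever the noise laws.*
5. *Fix $b_0\ne0=b_1$, with standard Gaussian or Laplace noise. Distinguishing $L$ from $L+1$ with error probability at most $1/3$ takes $\Theta(a_1^{-2L})$ independent records.*

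*Proof.* (1) No cross edge lies inside the record. The record variables with a parent in the unobserved past are $X^1_1,X^2_1,\dots,X^2_T$, and any two of them are joined by a trek through that past. The latent projection onto the record is thus two chains together with a bidirected clique, for every $L$.

(2) Put $B(z)=z^L(b_0+b_1z)$. For times $t,t'$ in the record,
$$\operatorname{Cov}(X^2_t,X^1_{t'})=\nu_1a_1^{t'-t}B(a_1)/(1-a_1a_2).\tag{10}$$
For $T=2$, the covariance matrix is therefore a function, independent of $L$, of
$$\big(a_1,\ \nu_1,\ \gamma_{21}(0),\ \gamma_{22}(0),\ \gamma_{22}(1)\big).$$
At $b_0=0$, the map from the five parameters to these five numbers has an invertible Jacobian, and its value does not depend on $L$. Apply the inverse function theorem, and restrict to $\gamma_{21}(0)\ne0$.

(3) The series $U_t=X^2_t-a_2X^2_{t-1}$ has autocovariance $\nu_1a_1^hB(a_1)B(1/a_1)$ at every $h\ge1$. With (10), this shows that the covariance matrix is a function, independent of $L$, of
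$$\big(a_1,\ a_2,\ \nu_1,\ B(a_1),\ B(1/a_1),\ \operatorname{Var}U_t\big).$$
For each $L$, these six numbers are smooth coordinates on the parameter space. Their ranges are open, and all contain the same points with $B=0$. So any two ranges overlap in an open set, which we shrink to make all edge coefficients non-zero.

(4) The two sub-series of the record involve disjoint sets of noises, and neither marginal law depends on $L$.

(5) Couple the two models so that their records of $X^2$ coincide. With lag $L$, that record depends on $X^1$ only up to $Z=X^1_{T-L}$, and
$$X^1_1=a_1^{L-T+1}Z+\sum_{j=0}^{L-T}a_1^j\epsilon^1_{1-j}.$$
With lag $L+1$, the same formula holds with $Z$ replaced by $a_1Z+\tilde\epsilon$, for a fresh noise $\tilde\epsilon$. Later values of $X^1$ follow the same transition rule in both models.

Shifting $\epsilon^1_1$ by $m$ costs Kullback–Leibler divergence at most $m^2/2$, for either noise law. By convexity, the divergence between the record laws is $O(a_1^{2L})$. Pinsker's inequality gives the lower bound. For the upper bound, the means of $X^1_1X^2_1$ differ by $\Theta(a_1^L)$ by (10), and its variance is bounded in $L$. Chebyshev's inequality finishes the proof. □

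Finally, Theorem 3 fails for one time point. Take any univariate autoregression with Laplace noise, and any $c\in(0,1)$. The identity
$$\frac1{1+t^2}=\frac1{1+c^2t^2}\Big(c^2+\frac{1-c^2}{1+t^2}\Big)$$
writes each noise, in law, as $c$ times a copy of itself plus an independent non-Gaussian term. Substituting into (1) shows that $X_1$ has the stationary law of a first-order model with coefficient $c$ that satisfies H4.

## 7 Conclusion

In linear models with memory, a time lag need not fit inside the record to be identified. Covariances of three time points measure single lags in acyclic summary graphs, and no record length lets covariances handle two lags per pair in general. With non-Gaussian noise, one or two time points measure any number of lags. The price is paid in replicates, whose number grows exponentially with the lag. Theorem 1 for summary graphs with feedback, and finite-sample versions of Theorems 2 and 3, remain open.
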